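\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Exceptional Steps in Weak Closed-loop Solvability of Time-invariant Discrete-time Stochastic Linear-Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The perturbation method for finite-horizon discrete-time linear-quadratic (LQ) control has been claimed to produce a state feedback at every step except possibly the last. This paper studies how many steps can be exceptional when the coefficients are constant, the weights are indefinite and the state has dimension $n$.
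Firstly, suppose that every initial state has an optimal control. An optimal feedback then exists, but the perturbed gains may diverge. Without noise, or when $n\le2$, they can diverge only in the last $n-1$ steps, and this is sharp. With multiplicative noise and $n\ge3$, they can diverge at every step but the first, on any horizon.
Secondly, we consider stationary controls, which solve the forward and backward equations but need not minimize the cost. We assume that they exist and are unique among controls that are multilinear in the noise (all adapted controls for $\pm1$ noise, and deterministic controls in the absence of noise). At some steps such a control may have no affine state feedback form at all. Without noise, the longest possible run of these steps has length between $2^n-1$ and $\binom{2n}{n}-1$. With one scalar multiplicative noise, its length is a tower of twos of height $\Theta(n^2)$.
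\end{abstract}

\section{Introduction}

A central feature of linear-quadratic (LQ) control is that its solution can be written as a state feedback. For indefinite weights this feature becomes delicate. Ait Rami, Chen and Zhou \cite{ACZ} treated the discrete-time stochastic problem by a generalized Riccati equation, and the deterministic problem was studied in \cite{BDK,FN1}. In continuous time, Sun, Li and Yong \cite{SLY} separated open-loop from closed-loop solvability and approached the former by a perturbation of the control weight. Wang, Sun and Yong \cite{WSY} used the limit of the perturbed gains to define weak closed-loop strategies, which may be singular at the terminal time. A recent treatment of the perturbation with random coefficients is \cite{ZYM}.

Sun, Wu and Li \cite{SWL} carried this program over to discrete time. For constant coefficients, their homogeneous problem is
\begin{align}
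x_{t+1}&=Ax_t+Bu_t+(Cx_t+Du_t)w_t,\qquad x_t\in\R^n,\ u_t\in\R^m,\label{sys}\\
J_N(x_0,u)&=\E\Big[\sum_{t=0}^{N-1}\ell(x_t,u_t)+x_N'Hx_N\Big],\qquad
\ell(x,u)=x'Qx+2u'Sx+u'Ru.\label{cost}
\end{align}
Let $K_t^\varepsilon$ be the Riccati gain obtained when $R$ is replaced by $R+\varepsilon I$. According to \cite[Definition 3, Lemma 5, Theorem 5]{SWL}, open-loop solvability implies that $K^\varepsilon_t$ converges for $t\le N-2$, so that only the last step is exceptional.

This statement has two readings. Open-loop solvability is defined in \cite{SWL} as the existence of minimizers. It is then identified, in \cite[Lemma 1]{SWL}, with solvability of the first-order conditions, without a convexity assumption. The numerical example of that paper shows the difference.

\begin{example}\label{ex1}
Let $x_{t+1}=(x_t+u_t)w_t$ and $J_2=\E[x_2^2-u_0^2-u_1^2]$. Then
\[
J_2=\E[x_1^2+2x_1u_1-u_0^2],
\]
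which is unbounded below. The perturbed controls nevertheless converge, to $u_0=-x_0$ and $u_1=-x_0w_0$. This limit is a stationary point of $J_2$. Along it $x_1=0$ while $u_1$ depends on $x_0$, so no feedback of $x_1$ produces $u_1$.
\end{example}

The question of this paper is how many steps can be exceptional. We answer it for constant coefficients under both readings.

Firstly, for minimizers an optimal feedback always exists, and only the convergence of the gains is at stake. Theorem \ref{thmA} shows that without noise the correct range of convergence is $t\le N-n$. With noise the same range is valid for $n\le2$, while for $n\ge3$ convergence may fail at all $t\ge1$. Thus, for constant coefficients, \cite[Lemma 5]{SWL} holds exactly in dimensions one and two.

Secondly, for stationary controls the feedback itself may fail to exist, as in Example \ref{ex1}. We call such a step singular. Let $\Lambda(n)$ be the greatest number of consecutive singular steps in dimension $n$, over all problems that have a unique multilinear stationary control for each initial state. Let $\Lambda_0(n)$ be its noise-free counterpart. Theorems \ref{thmU}--\ref{thmT} give
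\[
2^n-1\le\Lambda_0(n)\le\binom{2n}{n}-1,\qquad
\tow\Big(\Big\lfloor\frac{n-1}{242}\Big\rfloor^2\Big)\le\Lambda(n)\le\tow(n^2+n+2),
\]
where the last lower bound is for $n\ge243$. So a bound independent of the horizon does exist, but a single scalar noise raises it from an exponential to a tower of height $\Theta(n^2)$. In both lower-bound examples, every step except the first is singular. The same orders of growth hold for unique open-loop saddle points of zero-sum games (Remark \ref{game}).

Singular steps are closely related to the focal points of discrete symplectic systems \cite{BDK}. We are not aware of earlier bounds on their runs in terms of $n$, or of the sharp range in Theorem \ref{thmA}. The proof of the tower upper bound adapts a counting argument of Novikov and Yakovenko \cite{NY}. Other borrowed ideas are credited where they are used.

Section II fixes the problem and its basic properties. Section III treats minimizers, and Section IV treats stationary controls. A small instance is computed in Section V.

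\emph{Notations:} The scalar noises $w_t$ are independent, with mean zero and variance one. We put $\mathcal F_t=\sigma\{w_0,\dots,w_t\}$, with $\mathcal F_{-1}$ trivial. A control is admissible if each $u_t$ is square integrable and $\mathcal F_{t-1}$-measurable. $M'$ and $M^\dagger$ are the transpose and the Moore--Penrose inverse of $M$, and $e_1,e_2,\dots$ are standard basis vectors. A superscript $+$ marks the value at the next step. The symbol $[q\mid k]$ equals $1$ if $q$ divides $k$, and $0$ otherwise. Finally, $\tow(0)=1$ and $\tow(h+1)=2^{\tow(h)}$.

\section{Problem Formulation}

All matrices in (\ref{sys})--(\ref{cost}) are real and constant. The weights $Q,R,H$ are symmetric, with no sign condition. Inhomogeneous terms are omitted because they do not enter the gains.

\smallskip
\emph{Problem (SLQ).} Given $x_0\in\R^n$, minimize $J_N(x_0,u)$ over all admissible controls.
\smallskip

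The problem is \emph{open-loop solvable} if a minimizer exists for every $x_0$. Its Riccati equation is $P_N=H$ and
\begin{equation}\label{ric}
\begin{aligned}
P_t&=Q+A'P_{t+1}A+C'P_{t+1}C-G_t'\hat R_t^\dagger G_t,&K_t&=-\hat R_t^\dagger G_t,\\
\hat R_t&=R+B'P_{t+1}B+D'P_{t+1}D,&G_t&=S+B'P_{t+1}A+D'P_{t+1}C.
\end{aligned}
\end{equation}
Replacing $R$ by $R+\varepsilon I$ defines $K_t^\varepsilon$. All limits are taken as $\varepsilon\downarrow0$.

Let $\mathcal U_k$ be the space of \emph{multilinear} controls on the horizon $k$. For these, $u_t$ is a linear combination, with coefficients in $\R^m$, of the orthonormal products $\prod_{i\in I}w_i$, $I\subseteq\{0,\dots,t-1\}$. This finite-dimensional space contains the outcome of every linear feedback, and hence every limit of such outcomes. If $w_t=\pm1$, it contains all admissible controls. By the \emph{noise-free case} we mean $C=D=0$, with $\mathcal U_k$ taken to be the space of deterministic controls.

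In these orthonormal coordinates, write
\begin{equation}\label{form}
J_k(x,u)=u'M_ku+2u'L_kx+x'O_kx,\qquad u\in\mathcal U_k .
\end{equation}
A control in $\mathcal U_{k+1}$ consists of $u_0$ and a tail $u^0+w_0u^1$, where $u^0,u^1\in\mathcal U_k$ are built from $w_1,w_2,\dots$. By independence,
\begin{equation}\label{split}
J_{k+1}(x,u)=\ell(x,u_0)+J_k(Ax+Bu_0,u^0)+J_k(Cx+Du_0,u^1),\qquad J_0(x)=x'Hx .
\end{equation}
In the noise-free case $u^1$ and the last term are absent. By (\ref{split}), the matrices in (\ref{form}) do not depend on the law of the noise.

\begin{definition}
A control $u\in\mathcal U_N$ is \emph{stationary} for $x_0$ if $M_Nu+L_Nx_0=0$. The problem is \emph{nondegenerate} if each $x_0$ has exactly one stationary control, that is, if $\det M_N\ne0$.
\end{definition}

For $u\in\mathcal U_N$, stationarity is the equilibrium condition of \cite[Lemma 1]{SWL}:
\begin{equation}\label{fb}
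\begin{aligned}
0&=Sx_t+Ru_t+\E[(B+w_tD)'\lambda_t\,|\,\mathcal F_{t-1}],\\
\lambda_{t-1}&=Qx_t+S'u_t+\E[(A+w_tC)'\lambda_t\,|\,\mathcal F_{t-1}],\qquad\lambda_{N-1}=Hx_N .
\end{aligned}
\end{equation}
Indeed, the right side of the first line is half the gradient of $J_N$, and it is multilinear whenever $u$ is.

\begin{definition}
Suppose that every $x_0$ has a stationary control. Step $t$ is \emph{singular} if there is no matrix $K$ such that every $x_0$ has a stationary control with $u_t=Kx_t$.
\end{definition}

Allowing $u_t=Kx_t+v_t$, with a random $v_t$ that does not depend on $x_0$, gives the same notion. To see this, subtract the solution for $x_0=0$. The number $\Lambda(n)$ is the supremum of the number of consecutive singular steps over all nondegenerate problems of state dimension $n$, with $m$ and $N$ arbitrary. The number $\Lambda_0(n)$ is the same supremum in the noise-free case.

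Call the horizon $k$ \emph{finite-valued} if $J_k(x,\cdot)$ is bounded below on $\mathcal U_k$ for every $x$. Equivalently, $M_k\ge0$ and $L_k'u=0$ for all $u\in\ker M_k$.

\begin{lemma}\label{basic}
Let $0\le t<N$ and $k=N-t$.

(1) If the horizon $k$ is finite-valued, or if $\det M_k\ne0$, then $K_t^\varepsilon$ converges.

(2) If step $t$ is singular, then $|K_t^\varepsilon|\to\infty$ and $\det M_k=0$.
\end{lemma}

\emph{Proof:} If $M_j$ is invertible, the stationary value of $J_j(x,\cdot)$ is $x'\bar P_jx$, where $\bar P_j=O_j-L_j'M_j^{-1}L_j$. Eliminating $u^0,u^1$ from $J_{j+1}$ in (\ref{split}) leaves the quadratic form in $(x,u_0)$ with matrix
\begin{equation}\label{schur}
\begin{pmatrix}Q&S'\\S&R\end{pmatrix}+(A\ \ B)'\bar P_j(A\ \ B)+(C\ \ D)'\bar P_j(C\ \ D).
\end{equation}
Its control block is invertible exactly when $M_{j+1}$ is. In that case, eliminating $u_0$ is one step of (\ref{ric}).

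The perturbation replaces $M_j$ by $M_j+\varepsilon I$, which is invertible for all $j\le N$ when $\varepsilon$ is small. By induction, $-(M_k+\varepsilon I)^{-1}L_kx$ is the outcome of the gains $K_t^\varepsilon,\dots,K^\varepsilon_{N-1}$ from the state $x$. Its first component is $K_t^\varepsilon x$. It converges to $-M_k^\dagger L_kx$ whenever $\Range L_k\subseteq\Range M_k$, which proves (1).

In (2), this range inclusion holds for the horizon $N$. So the perturbed controls converge to stationary controls, and their states converge as well. Any finite limit point of $K_t^\varepsilon$ would represent these controls at step $t$. Hence $|K_t^\varepsilon|\to\infty$, and (1) gives $\det M_k=0$. \eop

\section{Open-Loop Solvability and the Perturbed Gains}

Let $\mathcal R_t$ be the smallest subspace that contains $x_t$ almost surely, for all initial states and admissible controls. Thus
\[
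\mathcal R_0=\R^n,\qquad\mathcal R_{t+1}=A\mathcal R_t+C\mathcal R_t+\Range B+\Range D .
\]
The next lemma is the usual completion of squares \cite{ACZ}, restricted to reachable states. Related conditions appear in \cite{BDK,NYZZ}.

\begin{lemma}\label{reach}
Problem (SLQ) is open-loop solvable if and only if
\begin{equation}\label{cond}
\hat R_t\ge0\quad\text{and}\quad G_t\mathcal R_t\subseteq\Range\hat R_t,\qquad0\le t<N .
\end{equation}
In that case $u_t=K_tx_t$ is optimal for every $x_0$, so no step is singular.
\end{lemma}

\emph{Proof:} Put $\Delta_t=(I-\hat R_t\hat R_t^\dagger)G_t$. From (\ref{ric}), every admissible control satisfies
\begin{equation}\label{square}
J_N(x_0,u)=x_0'P_0x_0+\E\sum_{t=0}^{N-1}\big[(u_t-K_tx_t)'\hat R_t(u_t-K_tx_t)+2u_t'\Delta_tx_t\big].
\end{equation}
Under (\ref{cond}) we have $\Delta_tx_t=0$, and the feedback is optimal.

Otherwise, let $t$ be the last index at which (\ref{cond}) fails. Take $u_s=K_sx_s$ for $s>t$, so that the later summands vanish. If $\hat R_t\not\ge0$, the cost is unbounded below in $u_t$. If $\hat R_t\ge0$, choose $x_0$ and the earlier controls so that $\E|\Delta_tx_t|^2>0$, and put $u_t=K_tx_t-c\Delta_tx_t$. Since $\hat R_t\Delta_t=0$, the cost tends to $-\infty$ as $c\to\infty$. \eop

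For minimizers, therefore, open-loop and closed-loop solvability coincide. The perturbation method need not find the feedback, and the next theorem gives the extent of its failure.

\begin{theorem}\label{thmA}
(1) Suppose that Problem (SLQ) is open-loop solvable, and that $C=D=0$ or $n\le2$. Then $K_t^\varepsilon$ converges for $0\le t\le N-n$.

(2) For $2\le n\le N$, there is an open-loop solvable noise-free problem with $|K_t^\varepsilon|\to\infty$ for all $N-n<t<N$.

(3) For $n\ge3$ and $N\ge2$, there is an open-loop solvable problem with $|K_t^\varepsilon|\to\infty$ for all $0<t<N$.
\end{theorem}

\emph{Proof:} (1) \emph{The case $C=D=0$.} By Lemma \ref{basic}, it suffices to show that each horizon $k$ with $n\le k\le N$ is finite-valued. Starting from $x_0=0$ and waiting $N-k$ steps shows that $M_k\ge0$.

We use the equations of the extended symplectic pencil (see \cite{FN2}). Call $z_i=(x_i,p_i)$, $0\le i\le j$, a \emph{chain} of length $j$ if, for some $u_i$,
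\[
x_{i+1}=Ax_i+Bu_i,\qquad p_i=Qx_i+S'u_i+A'p_{i+1},\qquad0=Sx_i+Ru_i+B'p_{i+1}.
\]
For any solution $(\tilde x,\tilde u)$ of the state equation, a chain satisfies
\begin{equation}\label{green}
\tilde x_i'p_i-\tilde x_{i+1}'p_{i+1}=\tilde x_i'Qx_i+\tilde x_i'S'u_i+\tilde u_i'Sx_i+\tilde u_i'Ru_i .
\end{equation}
By (\ref{fb}), the elements of $\ker M_j$ are the controls of the chains of length $j$ with $x_0=0$ and $p_j=Hx_j$. Call these chains \emph{null}. Summing (\ref{green}) with $\tilde u=0$ gives $L_j'u=p_0$ for a null chain. So every null chain of length $N$ has $p_0=0$, and we must prove the same for length $k$.

Let $\mathcal X$ be the set of endpoints of chains that start at $0$. It is a subspace, since chains can be padded with initial zeros. By the symmetry of the right side of (\ref{green}), the symplectic product $\tilde x_i'p_i-x_i'\tilde p_i$ of two chains is constant in $i$. It therefore vanishes on $\mathcal X$, which gives $\dim\mathcal X\le n$.

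Let $\mathcal X_j$ be the subspace of points of $\mathcal X$ at which a chain of length $j$ starts. Then $\mathcal X_{j+1}$ consists of the points of $\mathcal X$ that have a successor in $\mathcal X_j$. This decreasing sequence is constant once two consecutive terms agree, so $\mathcal X_j=\mathcal X_n$ for $j\ge n$.

Choose a linear map $\mathcal A$ that assigns to each point of $\mathcal X_n$ a successor in $\mathcal X_n$. Let $\mathcal B$ be the space of successors of $0$ in $\mathcal X_n$. The chains inside $\mathcal X_n$ are the trajectories of the linear system $z^+\in\mathcal Az+\mathcal B$. A chain from $0$ to a point of $\mathcal X_n$ lies entirely in $\mathcal X_n$, so this system is reachable. Hence each point of $\mathcal X_n$ can be steered to $0$ in at most $n$ steps.

Now let a null chain of length $k$ start at $(0,p)$. Precede its control by $N-k$ zeros. The resulting control has zero cost from $x_0=0$, so it lies in $\ker M_N$ because $M_N\ge0$. Its null chain starts at $0$ and passes through $(0,p)$. Thus $(0,p)\in\mathcal X_k=\mathcal X_n$. Steering $(0,p)$ to $0$ and staying there gives a null chain of length $N$ that starts at $(0,p)$. Therefore $p=0$.

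\emph{The case $n\le2$.} The gain $K_0^\varepsilon$ converges by Lemma \ref{basic}. If $B=D=0$, then $K_t^\varepsilon$ does not depend on $t$. If $\mathcal R_1=\R^n$, then every $\mathcal R_t$ equals $\R^n$, and completing squares shows that every horizon $k\le N$ is finite-valued.

In the remaining case, $n=2$ and $\mathcal R_t=\R e$ for all $t\ge1$, with $|e|=1$. Put $p_t=e'P_te$ and $\Gamma=B'B+D'D$. Then
\[
\hat R_t=R+p_{t+1}\Gamma,\qquad G_t=S+p_{t+1}(B'A+D'C).
\]
By (\ref{cond}), $p_t=\varphi(p_{t+1})$ for the nondecreasing function
\[
\varphi(p)=\inf_u\big[\ell(e,u)+p(|Ae+Bu|^2+|Ce+Du|^2)\big].
\]
Hence the sequence $(p_t)$ is monotone.

Fix $1\le t\le N-2$ and $v\in\ker\hat R_t$. We claim that $G_t'v=0$. If $\Gamma v=0$, then $Bv=Dv=0$ and $v\in\ker\hat R_0$, so $G_t'v=G_0'v=0$. If $\Gamma v\ne0$, the inequalities $v'\hat R_sv\ge0$ give $p_{t+1}=\min(p_1,\dots,p_N)$. By monotonicity, $p_{t+1}=p_1$ or $p_{t+1}=p_{t+2}$. In the second case $p_{t+1}$ is a fixed point of $\varphi$, so again $p_{t+1}=p_1$. Thus $(\hat R_t,G_t)=(\hat R_0,G_0)$, and the claim follows.

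So $\Delta_t=0$. From any state at time $t$, all later states lie in $\R e$. Completing squares from time $t$ shows that the horizon $N-t$ is finite-valued.

(2) Take the state $(y,\xi^1,\dots,\xi^{n-1})$ and a scalar control, with
\[
y^+=0,\qquad(\xi^1)^+=u,\qquad(\xi^{j+1})^+=\xi^j,\qquad\ell=2yu+(\xi^{n-1})^2,\qquad H=0 .
\]
Up to terms that do not involve the control, $J_k=2y_0u_0+\E\sum_{0\le t\le k-n}u_t^2$. This has a minimizer for $k=N$. For $k=N-t<n$ the sum is empty, and $K_t^\varepsilon x=-y/\varepsilon$.

(3) Take the state $(y,\xi,\eta)$ with
\[
y^+=0,\qquad\xi^+=2\xi+wu,\qquad\eta^+=\eta+wy,\qquad\ell=-2^Nyu,\qquad x'Hx=2\xi\eta .
\]
Since $\E[\xi^+\eta^+]=2\E[\xi\eta]+\E[yu]$, we get $J_k=2^{k+1}\xi_0\eta_0+(2^k-2^N)y_0u_0$. For $k=N$ every control is optimal. On the other hand,
\[
K_t^\varepsilon x=\frac{2^N-2^{N-t}}{2\varepsilon}\,y,
\]
so the gain diverges for every $t\ge1$. For $n>3$, add coordinates with zero dynamics and zero cost. \eop

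\begin{remark}
The example in (2) is closed-loop solvable, although $\hat R_{N-1}=0\ne G_{N-1}$. So the unrestricted range condition of \cite[Theorem 1]{SWL} is not necessary when the initial time is fixed.
\end{remark}

\section{Singular Steps of Stationary Controls}

We now drop convexity. Stationarity, nondegeneracy and singular steps are defined by identities between coefficients of multilinear polynomials, which do not depend on the law of the noise. In the noisy case we may therefore take $w_t=\pm1$, so that $\mathcal U_N$ consists of all admissible controls.

The upper bound rests on an estimate of exit times. Novikov and Yakovenko \cite{NY} proved a tower bound of this kind for dimension-preserving maps by counting irreducible components. The version below needs no such assumption. It uses the B\'ezout inequality in the following form \cite[Proposition 2.3]{HS}: a subset of $\mathbb C^\delta$ defined by polynomials of degree at most $b$ has at most $b^\delta$ irreducible components.

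\begin{lemma}\label{exit}
Let $\Phi:\mathbb C^\delta\to\mathbb C^\delta$ be a polynomial map of degree at most two. Let $V$ be an algebraic set of dimension at most $g$, defined by polynomials of degree at most two. If an orbit of $\Phi$ does not stay in $V$ forever, then its first exit time is at most the number obtained from $2\delta$ by applying $s\mapsto2^s$ exactly $g+1$ times.
\end{lemma}

\emph{Proof:} For an irreducible closed set $Z$, let $Z_j$ be the Zariski closure of $\Phi^j(Z)$. These sets are irreducible and their dimensions do not increase. Call $Z$ transient if $Z_j\not\subseteq V$ for some $j\ge0$, and let $\tau(Z)$ be the least such $j$. For $j\le\tau(Z)$ we have $\tau(Z_j)=\tau(Z)-j$, so these $Z_j$ are distinct.

Put $a_{g+1}=0$ and $a_i=a_{i+1}+2^{(a_{i+1}+1)\delta}$. We claim that, for every transient $Z$, at most $a_i$ indices $j<\tau(Z)$ satisfy $\dim Z_j\ge i$. This is clear for $i=g+1$.

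Assume the claim for $i+1$, and write $a=a_{i+1}$. The set
\[
V^{(a)}=\{z:\Phi^j(z)\in V\text{ for }0\le j\le a\}
\]
is defined in degree at most $2^{a+1}$, so it has at most $2^{(a+1)\delta}$ components. Suppose that $a\le j<\tau(Z)$ and $\dim Z_j\ge i$. Then $Z_{j-a}$ lies in a component $W$ of $V^{(a)}$. This component is transient, because it contains a transient set, and $\tau(W)>a$. The induction hypothesis gives $\dim W_a\le i$. Since $Z_j\subseteq W_a$ and both are irreducible, $Z_j=W_a$. Different indices $j$ therefore need different components $W$. Adding the $a$ indices $j<a$ proves the claim.

Taking $Z$ to be a point bounds the exit time by $a_0$. Finally, the numbers $s_i=\delta(a_i+2)$ satisfy $s_{g+1}=2\delta$ and $s_i=s_{i+1}+\delta2^{-\delta}2^{s_{i+1}}\le2^{s_{i+1}}$. \eop

\begin{theorem}\label{thmU}
For every $n\ge1$, we have $\Lambda_0(n)\le\binom{2n}n-1$ and $\Lambda(n)\le\tow(n^2+n+2)$.
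\end{theorem}

\emph{Proof:} Let $I,I'\subseteq\{1,\dots,n\}$ have equal size. Let $\pi_k(I,I')$ be the minor of
$\left(\begin{smallmatrix}O_k&L_k'\\L_k&M_k\end{smallmatrix}\right)$
formed by the state rows $I$, the state columns $I'$, and all control rows and columns. This defines a vector $\pi_k$ with $\delta=\binom{2n}n$ coordinates, and $\pi_k(\emptyset,\emptyset)=\det M_k$.

Suppose first that $M_k$ is invertible. By Schur's formula, $\pi_k$ is $\det M_k$ times the vector of all minors of $\bar P_k$, the empty minor being $1$. Likewise, each coordinate of $\pi_{k+1}$ is $(\det M_k)^2$ times a minor of (\ref{schur}) with $j=k$. Expand this minor by the formula for the determinant of a sum and by the Cauchy--Binet formula. The result is a linear combination of products of two minors of $\bar P_k$. Hence
\begin{equation}\label{pl}
\pi_{k+1}=\Phi(\pi_k),
\end{equation}
where $\Phi$ is a quadratic map. Its coefficients are polynomials in $A,B,C,D,Q,S,R$ and do not depend on $k$. In the noise-free case there is only one factor $\det M_k$ and one copy of $\bar P_k$, so $\Phi$ is linear.

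The minors of an $n\times n$ matrix are, up to fixed signs, the Pl\"ucker coordinates of its graph. So $\pi_k$ lies in the affine cone $\mathcal G$ over the Grassmannian of $n$-planes in $\mathbb C^{2n}$. This cone is closed and irreducible, has dimension $n^2+1$, and is defined by quadrics. Both (\ref{pl}) and $\pi_k\in\mathcal G$ remain true when $M_k$ is singular: replace $R$ by $R+\varepsilon I$ and let $\varepsilon\downarrow0$.

By Lemma \ref{basic}, a run of singular steps gives an equally long run of indices $k<N$ with $\det M_k=0$. Nondegeneracy gives $\det M_N\ne0$. If $\Phi$ is linear, the Cayley--Hamilton theorem shows that $\delta$ consecutive zeros of $\det M_k$ force all later values to vanish. This proves the first bound.

In general, apply Lemma \ref{exit} to $V=\{\pi\in\mathcal G:\pi(\emptyset,\emptyset)=0\}$, with $g=n^2$. Since $2\delta\le4^n\le\tow(n+1)$, the second bound follows. \eop

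The noise-free lower bound uses the classical covering of $1,\dots,2^n-1$ by the odd multiples of $1,2,\dots,2^{n-1}$, which is the extremal example for \cite{CV}.

\begin{theorem}\label{thmE}
For every $n\ge1$, there is a nondegenerate noise-free problem with $N=2^n$ in which all steps $1,\dots,N-1$ are singular. Hence $\Lambda_0(n)\ge2^n-1$.
\end{theorem}

\emph{Proof:} Put $\theta_i=\pi/2^i$ for $1\le i\le n$, and take
\begin{equation}\label{osc}
x_{t+1}=u_t\in\R^n,\qquad\ell(x,u)=\sum_{i=1}^n\Big[\cos\theta_i\big((x^i)^2+(u^i)^2\big)-2x^iu^i\Big],\qquad H=0 .
\end{equation}
Stationarity means that $x^i_{t-1}+x^i_{t+1}=2x^i_t\cos\theta_i$ for $0<t<N$, and that $x^i_{N-1}=x^i_N\cos\theta_i$. Hence $x_t^i=x_N^i\cos((N-t)\theta_i)$. Since $N\theta_i$ is a multiple of $\pi$, the solution is unique and equals $x_t^i=x_0^i\cos(t\theta_i)$.

Every $t$ with $0<t<N$ is an odd multiple of $2^{i-1}$ for some $i\le n$. For $x_0=e_i$ we then have $x_t=0$ and $u_t=\pm e_i\sin\theta_i\ne0$. \eop

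The stochastic lower bound has three ingredients. We first realize matrix recursions as Riccati equations. We then build a recursion whose output is zero for a very long time between two ones. Finally we use this output as a control weight.

A \emph{matrix recursion} is a system
\[
Z_i(k+1)=F_i(Z_1(k),\dots,Z_\rho(k)),\qquad1\le i\le\rho,
\]
in real $d\times d$ matrices, where each $F_i$ is a finite sum of products of variables and constant matrices. Occurrences of a variable are counted over all the products of all the $F_i$. The next lemma linearizes products by auxiliary variables, in the manner of Valiant's determinantal representation of formulas \cite{Val}.

\begin{lemma}\label{sim}
Suppose that each variable of a matrix recursion occurs at most twice. Then there are a system of the form (\ref{sys}), with state $\zeta=(\xi_i,\eta_i)_{i\le\rho}\in\R^{2\rho d}$ and control $\nu$, and a constant quadratic stage cost $\ell_c$, with the following property. The functions $V_k(\zeta)=2\sum_i\xi_i'Z_i(k)\eta_i$ satisfy
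\begin{equation}\label{step}
\ell_c(\zeta,\nu)+\E V_k(\zeta^+)=V_{k+1}(\zeta)+(\nu-\Theta_k\zeta)'\Upsilon_k(\nu-\Theta_k\zeta)
\end{equation}
for some matrices $\Theta_k$ and invertible symmetric matrices $\Upsilon_k$. If $Z_i$ does not occur, then $\xi_i^+=\eta_i^+=0$.
\end{lemma}

\emph{Proof:} For each product $Y_1\cdots Y_l$ in $F_i$, introduce new controls $\alpha_j,\beta_j\in\R^d$ for $1\le j<l$. Put $\alpha_0=\xi_i$ and $\beta_l=\eta_i$, and consider
\begin{equation}\label{gadget}
2\sum_{j=1}^l\alpha_{j-1}'Y_j\beta_j-2\sum_{j=1}^{l-1}\alpha_j'\beta_j .
\end{equation}
Stationarity in the new controls means $\alpha_j=Y_j'\alpha_{j-1}$ and $\beta_j=Y_{j+1}\beta_{j+1}$. So the stationary point is unique, and the stationary value is $2\xi_i'Y_1\cdots Y_l\eta_i$.

Let $\ell_c$ be the sum, over all products, of the terms of (\ref{gadget}) that contain no matrix variable. A variable $Z_s$ appears in at most two of the remaining terms, say $2\alpha'Z_s\beta$ and $2\tilde\alpha'Z_s\tilde\beta$. A missing term is represented by zero vectors. Define
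\[
\xi_s^+=\alpha+w\tilde\alpha,\qquad\eta_s^+=\beta+w\tilde\beta .
\]
Then $2\E[(\xi_s^+)'Z_s(k)\eta_s^+]$ is the sum of these two terms. Thus the left side of (\ref{step}) is the sum of all the expressions (\ref{gadget}), evaluated at $Z(k)$. It has a unique stationary point in $\nu$, with value $V_{k+1}(\zeta)$. Expanding around that point gives (\ref{step}). \eop

\begin{lemma}\label{clock}
For every $d\ge1$ there is a matrix recursion in $121$ variables of size $d\times d$, in which each variable occurs at most twice and $Z_1$ does not occur, with the following property. For a suitable initial value and some integer $T\ge\tow(d^2)$, the numbers $r_k=e_1'Z_1(k)e_1$ satisfy
\begin{equation}\label{pulse}
r_0=r_T=1,\qquad r_k=0\quad(0<k<T).
\end{equation}
\end{lemma}

\emph{Proof:} \emph{Step 1: a cell that exponentiates a period.} A cell has the real state $(\gamma,z,\bar z,s,p)$, an input $\sigma$, and the output $\sigma p$. It evolves by
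\begin{equation}\label{cell}
\begin{gathered}
\gamma^+=\gamma,\qquad z^+=2\gamma z-\bar z,\qquad\bar z^+=z,\\
s^+=\sigma z+(1-\sigma)(2s^2-1),\qquad p^+=\sigma+\tfrac12(1-\sigma)p(1+s).
\end{gathered}
\end{equation}
Let $q\ge2$ and $\hat q=q2^{q-1}$. Start the cell at
\[
\gamma=\cos\frac{2\pi}{\hat q},\qquad z_0=\cos\frac{2\pi q}{\hat q},\qquad\bar z_0=\cos\frac{2\pi(q-1)}{\hat q},\qquad s_0=0,\qquad p_0=1 .
\]
Then $z_k=\cos(2\pi(k+q)/\hat q)$ for all $k$. We claim that the input $\sigma_k=[q\mid k]$ produces the output $[\hat q\mid k]$.

Let $j\ge1$ and $\theta=2\pi j/2^{q-1}$. The input pulse at time $(j-1)q$ resets $(s,p)$ to $(\cos\theta,1)$. Each of the next $q-1$ updates multiplies $p$ by $(1+s)/2$ and doubles the angle in $s$. Hence
\[
p_{jq}=\prod_{i=0}^{q-2}\frac{1+\cos(2^i\theta)}2 .
\]
If $2^{q-1}$ divides $j$, every factor is $1$. Otherwise one of the angles $2^i\theta$ is an odd multiple of $\pi$, and the product is $0$. Together with $p_0=1$, this proves the claim.

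Connect $h=d^2$ cells, numbered $0,\dots,h-1$, in series. Put $q_0=2$ and $q_{i+1}=q_i2^{q_i-1}$, and start cell $i$ with $q=q_i$. If cell $0$ receives $[2\mid k]$, the last cell emits $[q_h\mid k]$. Since $q_{i+1}\ge2^{q_i}$, we have $q_h\ge\tow(h)$.

\emph{Step 2: processing one cell at a time.} Give each cell two more coordinates $\chi,\kappa$. Both start at $1$ in cell $0$ and at $0$ in the other cells. Place the cells in a queue, in their numerical order, and add two scalars $o,r$ that start at $0$.

At each update, only the cell at the head is processed. It evolves by (\ref{cell}) and
\begin{equation}\label{head}
\sigma=\kappa+o-\chi o,\qquad\chi^+=\chi,\qquad\kappa^+=\chi-\kappa,\qquad o^+=\sigma p,\qquad r^+=\chi o,
\end{equation}
and then moves to the tail. In round $k$, cell $0$ receives $\kappa=[2\mid k]$. Every other cell receives $o$, which is the output just emitted by its predecessor. So each round of $h$ updates performs one step of the series connection.

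The scalar $r$ records the output of the last cell once per round, and is zero otherwise. After $j\ge h+1$ updates it equals $[hq_h\mid j-h-1]$. Take the configuration after $h+1$ updates as the new initial one. Then $r$ equals $[hq_h\mid j]$ after $j$ updates.

\emph{Step 3: storing the queue in matrices.} For each of the seven coordinates of a cell, store its $d^2$ values row by row in a matrix $Z$, with the head in position $(1,1)$. Put $E=e_1e_1'$ and $U=\sum_{i<d}e_ie_{i+1}'$. Store $o$ and $r$ as $oE$ and $rE$.

Since $EZE=Z_{11}E$, the updated value $f$ of any coordinate in (\ref{cell})--(\ref{head}) is available in the form $fE$. It suffices to expand $f$ into monomials and to replace each scalar variable by the corresponding $EZE$, and each constant $c$ by $cE$. This gives the updates of $oE$ and $rE$. The queue is advanced by
\[
Z^+=ZU'+UZe_1e_d'+e_de_1'(fE)e_1e_d' .
\]
We obtain a matrix recursion in nine variables. The variables holding $\gamma,z,\bar z,s,p,\chi,\kappa,o,r$ occur $4,7,3,14,13,12,10,15,0$ times, respectively. All these counts are at most $16$.

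\emph{Step 4: reducing to two occurrences.} Replace each of the first eight variables by a binary tree of $15$ variables, all with its initial value. At each step, every node other than the root copies its parent. Update the roots and $Z_1=rE$ by the formulas of Step 3, reading each occurrence from one of the eight leaves of the relevant tree. No leaf needs to be used more than twice.

There are now $8\cdot15+1=121$ variables. Each occurs at most twice, and $Z_1$ does not occur. The leaves lag three steps behind the roots. So at time $k$ the roots and $Z_1$ hold the values of Step 3 at time $\lceil k/4\rceil$. Hence (\ref{pulse}) holds with $T=4hq_h-3\ge\tow(d^2)$. \eop

\begin{theorem}\label{thmT}
For every $d\ge1$ there is a nondegenerate problem of state dimension $242d+1$, with a horizon $N>\tow(d^2)$, in which all steps $1,\dots,N-1$ are singular. Hence, for $n\ge243$,
\[
\tow\big(\lfloor(n-1)/242\rfloor^2\big)\le\Lambda(n)\le\tow(n^2+n+2).
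\]
\end{theorem}

\emph{Proof:} Apply Lemma \ref{sim} to the recursion of Lemma \ref{clock}, and put $N=T+1$. Add a scalar state $y$ and scalar controls $\mu,a,b$. Define the dynamics of $y$, and replace the equations $\xi_1^+=\eta_1^+=0$, by
\[
y^+=a+wb,\qquad\xi_1^+=\tfrac12w\mu e_1,\qquad\eta_1^+=w\mu e_1 .
\]
Take the stage cost $\ell_c(\zeta,\nu)+2\mu(y-a)$ and the terminal cost $V_0(\zeta)+y^2$. All coefficients are constant, and the state $x=(\zeta,y)$ has dimension $242d+1$.

The new equations for $\xi_1,\eta_1$ add $r_k\mu^2$ to the right side of (\ref{step}). Put $\tilde\nu_t=\nu_t-\Theta_{T-t}\zeta_t$ and sum over $t$. By (\ref{pulse}),
\begin{equation}\label{total}
J_N=V_N(\zeta_0)+\E\sum_{t=0}^T\tilde\nu_t'\Upsilon_{T-t}\tilde\nu_t
+\E\Big[\mu_0^2+\mu_T^2+a_T^2+b_T^2+2\sum_{t=0}^T\mu_t(y_t-a_t)\Big].
\end{equation}
For a fixed initial state, replacing $\nu$ by $\tilde\nu$ is an affine bijection of $\mathcal U_N$, because $\zeta_t$ depends only on earlier controls. The matrices $\Upsilon_k$ are invertible. So a control is stationary exactly when $\tilde\nu=0$ and the last expectation in (\ref{total}) is stationary in $(\mu,a,b)$.

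Varying $a_t$ and $b_t$ for $t<T$ gives
\[
\E[\mu_{t+1}|\mathcal F_{t-1}]=\mu_t,\qquad\E[w_t\mu_{t+1}|\mathcal F_{t-1}]=0 .
\]
Since $\mu_{t+1}$ is affine in $w_t$, this means $\mu_{t+1}=\mu_t$. Varying $a_T$ and $b_T$ gives $a_T=\mu_T$ and $b_T=0$. Varying $\mu$ gives
\begin{equation}\label{carrier}
y_0-a_0+\mu_0=0,\qquad y_t=a_t\quad(0<t<T),\qquad y_T-a_T+\mu_T=0 .
\end{equation}
Hence $y_T=0$. Whenever $y_{t+1}=0$, we have $a_t=b_t=0$. Backward induction therefore yields the unique solution
\[
y_t=0\quad(1\le t\le T),\qquad a_t=b_t=0\quad(t<T),\qquad\mu_t=a_T=-y_0,\qquad b_T=0 .
\]
Thus the problem is nondegenerate.

Now start from $\zeta_0=0$ and $y_0=1$. The control $\nu_t$ is a deterministic linear function of $\zeta_t$, and $\mu_t$ enters the equation of $\zeta$ only through the noise term. By induction, $\E\zeta_t=0$. For $1\le t\le N-1$ it follows that
\[
\E x_t=0,\qquad\E\mu_t=-1 .
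\]
So $u_t=Kx_t$ is impossible for every matrix $K$, and all these steps are singular. Other dimensions are obtained by adding coordinates with zero dynamics and zero cost. The upper bound is Theorem \ref{thmU}. \eop

\begin{remark}
Nondegeneracy cannot be dropped from the stochastic upper bound. Fix any $T\ge2$ and put $N=T+1$. Use the $2\times2$ recursion $Z_1^+=Z_2$, $Z_2^+=\Omega Z_2$, where $\Omega$ is the rotation by $\pi/T$, started so that $r_k=\sin(\pi k/T)$. In the proof above, add scalar controls $g,\tilde g$, add $2\mu g-g^2$ to the stage cost, and use $\xi_1^+=wge_1$, $\eta_1^+=w\tilde ge_1$ instead. The term $r_k\mu^2$ becomes $2r_kg\tilde g$. Stationarity forces $g_t=0$ for $0<t<T$, and $g_t=\mu_t$ for $t=0,T$. So (\ref{carrier}) is unchanged, while $\tilde g_0$ and $\tilde g_T$ are free. Every initial state has stationary controls, and all steps $1,\dots,T$ are singular, with $n=9$.
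\end{remark}

\begin{remark}\label{game}
By Lemma \ref{reach}, the controls in Theorems \ref{thmE} and \ref{thmT} cannot be minimizers. They do give solutions of zero-sum games. Give each of two players a copy of the system, driven by the same noise, and take the symmetric bilinear form associated with $J_N$ as the payoff. It is affine in each player's control, so its open-loop saddle points are exactly the pairs of stationary controls. Both lower bounds thus hold for games of dimension $2n$ with a unique multilinear saddle point for each initial state. Conversely, a quadratic game that has a saddle point is convex--concave, and its saddle points are its stationary points. So Theorem \ref{thmU} applies to every game of the form (\ref{sys})--(\ref{cost}) with this uniqueness property.
\end{remark}

\section{Numerical Example}

Take (\ref{osc}) with $n=2$ and $N=4$. For $x_0=(\alpha,\beta)'$, the stationary trajectory is
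\[
x_1=\begin{pmatrix}0\\\beta/\sqrt2\end{pmatrix},\qquad
x_2=\begin{pmatrix}-\alpha\\0\end{pmatrix},\qquad
x_3=\begin{pmatrix}0\\-\beta/\sqrt2\end{pmatrix},\qquad
x_4=\begin{pmatrix}\alpha\\-\beta\end{pmatrix}.
\]
At each of the steps $1,2,3$, the control $u_t=x_{t+1}$ depends on a coordinate of $x_0$ that is absent from $x_t$.

The perturbed gains are diagonal. By (\ref{ric}), their $i$th entries satisfy $k_3=(\cos\theta_i+\varepsilon)^{-1}$ and $k_t=(2\cos\theta_i+\varepsilon-k_{t+1})^{-1}$. This gives $K_0^\varepsilon\to\operatorname{diag}(0,1/\sqrt2)$ and
\[
\varepsilon K_1^\varepsilon\to\operatorname{diag}(\tfrac12,0),\qquad
\varepsilon K_2^\varepsilon\to\operatorname{diag}(0,\tfrac13),\qquad
\varepsilon K_3^\varepsilon\to\operatorname{diag}(1,0).
\]
The perturbed controls converge, although every gain after the first diverges. By Theorem \ref{thmA}, an open-loop solvable problem of the same dimension can have a divergent gain only at the last step.

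\section{Conclusion}

For constant coefficients, the single exceptional step of \cite{SWL} has to be replaced by a quantity that depends on the state dimension. For minimizers, a feedback always exists. The perturbed gains can diverge in the last $n-1$ steps, and no earlier, in the noise-free case. With noise they can diverge at all steps but the first once $n\ge3$.

For nondegenerate stationary problems, the feedback itself can be missing for exponentially many consecutive steps without noise, and for a tower of height $\Theta(n^2)$ with noise. The tower example uses real algebraic terminal weights, and its constant $242$ has not been optimized. The exact exponential rate of $\Lambda_0(n)$, which lies between $2$ and $4$, is not determined here.

\end{document}
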